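# DIMENSION-FREE ERROR BOUNDS AND FASTER INERTIAL EXTRAGRADIENT RATES FOR MONOTONE INCLUSIONS WITH GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inclusions in $\mathbb R^d$ formed by an arbitrary maximal monotone operator, a Gaussian bilinear coupling and a Gaussian right-hand side. They include the optimality systems of nonsmooth composite problems with Gaussian design, noisy observations and a Gaussian linear term. We first prove a comparison theorem that replaces the random matrix by a random vector. It plays the role of Gordon's min–max theorem, but needs no objective function. We deduce that, with high probability, a bounded solution satisfying an explicit regularity condition obeys a Hölder error bound. Its constants do not depend on the dimension, and its additive term vanishes as $d\to\infty$. Under the same conditions, a restarted inertial proximal extragradient algorithm reaches distance $O(k^{-1/2})$ from the solution and residual $O(k^{-3/2})$ in $k\le\sqrt{d/\log d}$ iterations. In the worst case, the distance has no dimension-free rate and the residual cannot beat $1/k$. For conic constraints whose statistical dimension is proportional to $d$, bounded solutions are regular with high probability, whatever the convex objective.

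**Keywords.** Extragradient method, Composite optimization, Monotone inclusion, Error bound, Average-case complexity, Gaussian comparison.

## 1. Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb R^n}\ \{g(x)-\langle\xi_1,x\rangle+h(Kx-b)\},\qquad b=Kx^\star-\xi_2. \tag{1.1}$$

Here $g$ and $h$ are proper closed convex functions, neither of which needs to be smooth, and $x^\star$ is fixed. The matrix $K\in\mathbb R^{m\times n}$ and the vector $\xi=(\xi_1,\xi_2)$ are Gaussian. After translating $x$ by $x^\star$, the primal–dual optimality conditions read

$$\xi\in T(u)+Su,\qquad u=(x,y)\in\mathbb R^d,\quad Su:=(K^\top y,-Kx),\quad d:=n+m, \tag{1.2}$$

with $T=(\partial g(\cdot+x^\star),\partial h^*)$. We allow $T$ to be any maximal monotone operator, so (1.2) also contains variational inequalities that have no objective function. The residual of a point is $\operatorname{res}(u):=\operatorname{dist}(\xi,T(u)+Su)$.

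The extragradient method [16] is a standard solver for such inclusions. Nguyen et al. [22] adapted it to composite minimization, and Yu, Wang, Wang and He [29] added two inertial steps, obtaining the algorithms DEGA and OEGA. The authors of [29] prove convergence of the iterates and leave rates open. Their experiments, all with Gaussian matrices, show more: the iteration counts hardly depend on the size of the problem. On the Lasso, DEGA averages between 75 and 78 iterations while the dimension grows eightfold.

Worst-case theory cannot explain this, for two reasons. First, no first-order method approaches the solution at a dimension-free rate on all smooth convex problems [21, Section 2.1.2]. Second, under affine constraints, the objective error and the infeasibility cannot decrease faster than $1/k$ [23]. Anchored extragradient methods attain residual $O(1/k)$ [8, 17, 28], so the worst-case order is settled.

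Better guarantees for random data are known in more special situations. Average-case rates have been computed for quadratics and unconstrained bilinear games [10, 24], where the iteration is linear. Restricted strong convexity gives linear convergence, up to the statistical error, for sparse and low-rank estimation [1]. For random matrix games and linear programs there are linear rates whose constants grow polynomially with the dimension [4, 27]. Message passing and dynamical mean-field theory describe a fixed number of iterations [7, 9], but further arguments are needed to show that these iterations approach the solution.

We show that Gaussian data remove both obstacles without any curvature, sparsity or polyhedrality of $T$. Put $\epsilon_d:=\sqrt{\log d/d}$. Suppose that (1.2) has a solution $\hat u$ of norm at most $R$ that is *regular*, meaning that two explicit numbers computed from it are at least $\kappa>0$ (Definition 4.1). Outside an event of probability $O(1/d)$, we prove the following.

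- Every point with sufficiently small residual satisfies $\|u-\hat u\|\le C(\operatorname{res}(u)^{1/5}+\epsilon_d^{1/3})$ (Theorem 4.4).
- After $k\le1/\epsilon_d$ iterations from a fixed point of norm at most $R$, a restarted inertial proximal extragradient algorithm satisfies $\|u-\hat u\|\le Ck^{-1/2}$ and $\operatorname{res}(u)\le Ck^{-3/2}$ (Theorem 5.3).

The constants depend only on $R$, $\kappa$, the noise level and, for the algorithm, a Lipschitz constant. Regularity is automatic for conic constraints of statistical dimension proportional to $d$, and for their quadratic penalties (Corollary 5.5). This covers linear, second-order cone and semidefinite programs with Gaussian data and bounded primal–dual solutions.

The main tool is a comparison theorem for arbitrary maximal monotone operators (Theorem 3.3). For convex–concave functions, the standard tool is Gordon's theorem [13] in the convex form of [25]; see [20] for its use on the Lasso. That theorem compares optimal values, so it does not apply to a general $T$. We compare the densities of the solutions instead, by a computation of Kac–Rice type. Such computations were developed for empirical risk minimization in [5, 19]. Our new ingredient is a determinant inequality for monotone matrices, which makes the computation close up without spectral asymptotics or smoothness.

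Section 2 collects standard facts. Section 3 proves the comparison theorem, and Section 4 derives the error bound. Section 5 presents the algorithm and treats conic problems. Section 6 states the limitations of the results.

## 2. Preliminaries

We split vectors of $\mathbb R^d=\mathbb R^n\times\mathbb R^m$ as $t=(t_1,t_2)$. The Gaussian law $N(0,I/d)$ on $\mathbb R^d$ is denoted by $\nu$, and its density by $\varphi$. We write $N_{\mathcal C}$ for the normal cone operator of a closed convex set $\mathcal C$.

**Assumption 1.** *The operator $T$ is deterministic and maximal monotone. The entries of $K$ are independent $N(0,1/d)$ variables, and $\xi\sim N(0,\sigma^2I/d)$ is independent of $K$, with $0<\sigma\le1$.*

We fix $R\ge1$. The positive constants $C,c$ may change from line to line. They depend only on $\sigma$ and $R$ and, from Section 4 on, on $\kappa$.

**Lemma 2.1** ([2, 6]). *Let $T$ be maximal monotone and $J:=(I+T)^{-1}$.*

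(i) *The map $v\mapsto(Jv,v-Jv)$ is a Lipschitz bijection from $\mathbb R^d$ onto the graph of $T$. Almost everywhere, $D:=J'(v)$ exists and $\langle Dw,w\rangle\ge\|Dw\|^2$ for all $w$.*

(ii) *The set of points at which $T$ has more than one value is Lebesgue null.*

(iii) *If the interior of a closed ball $\mathcal C$ meets $\operatorname{dom}T$, then $T+N_{\mathcal C}$ is maximal monotone and surjective.*

Applying (ii) to $(T+S)^{-1}$ shows that (1.2) has at most one solution, almost surely.

**Lemma 2.2** (area formula [11]). *If $G:\mathbb R^d\to\mathbb R^d$ is Lipschitz, $V$ is Borel and $\psi\ge0$ is Borel, then*

$$\int_V\psi(G(v))\,|\det G'(v)|\,dv=\int\psi(z)\,\#\{v\in V:G(v)=z\}\,dz.$$

**Lemma 2.3** ([18]). *Let $Z,Z'\subset\mathbb R^d$ be measurable.*

(i) *$\nu(Z)\nu(Z')\le\exp(-d\operatorname{dist}(Z,Z')^2/4)$. A 1-Lipschitz function exceeds its $\nu$-mean by $r$ with probability at most $e^{-dr^2/2}$, and its variance is at most $1/d$.*

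(ii) *$\nu(Z-w)^2\le e^{d\|w\|^2}\nu(Z)$ for every $w\in\mathbb R^d$.*

(iii) *With probability at least $1-2e^{-d/2}$, we have $\|K\|\le3$ and $\|\xi\|\le2$.*

Part (ii) is the Cauchy–Schwarz inequality applied to the likelihood ratio.

A matrix $M$ is monotone if $\langle Mw,w\rangle\ge0$ for all $w$. Its principal minors are then nonnegative. For a diagonal matrix $\Gamma$,

$$\det(M+\Gamma)=\sum_{I}\det\Gamma_{I}\,\det M_{I^c}, \tag{2.1}$$

where $M_I$ is the principal submatrix indexed by $I$. Hence $\det(M+\Gamma)$ is nondecreasing in the entries of $\Gamma\succeq0$ when $M$ is monotone.

## 3. A Comparison Theorem for Monotone Inclusions

### 3.1. The decoupled problem

For $u=(x,y)$, put $\alpha=\alpha(x):=\sqrt{\sigma^2+\|x\|^2}$ and $\beta=\beta(y):=\sqrt{\sigma^2+\|y\|^2}$. For $z\in\mathbb R^d$, define

$$\Phi_z(u):=\Big(\frac{\langle z_2,y\rangle}{\alpha}x-\beta z_1,\ \frac{\langle z_1,x\rangle}{\beta}y-\alpha z_2\Big).$$

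This is the saddle operator of $\alpha(x)\langle z_2,y\rangle-\beta(y)\langle z_1,x\rangle$, the function that appears in Gordon's theorem. We compare (1.2) with the *decoupled problem* $0\in T(u)+\Phi_z(u)$, where $z\sim\nu$.

For a pair $\theta=(u,t)$, the equation $t+\Phi_z(u)=0$ reads

$$t=\Sigma_u\begin{pmatrix}z_1/\beta\\ z_2/\alpha\end{pmatrix},\qquad \Sigma_u:=\begin{pmatrix}\beta^2I&-xy^\top\\-yx^\top&\alpha^2I\end{pmatrix}\succeq\sigma^2I. \tag{3.1}$$

It therefore has a unique solution $z=z(\theta)$. Set $\lambda_1(\theta):=\langle z_2,y\rangle/\alpha$ and $\lambda_2(\theta):=\langle z_1,x\rangle/\beta$. Then

$$t_1+\lambda_1x=\beta z_1,\qquad t_2+\lambda_2y=\alpha z_2. \tag{3.2}$$

Thus $\lambda_1$ and $\lambda_2$ act as Tikhonov parameters on the two blocks.

We identify a solution $u$ of (1.2) with the pair $(u,\xi-Su)$, which lies in the graph of $T$. For a set $B$ of pairs and $r>0$, let $Z_r(B)$ be the closed $r$-neighborhood of

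$$\{z(\theta):\ \theta\in B,\ \lambda_1(\theta)\ge-r,\ \lambda_2(\theta)\ge-r\}.$$

### 3.2. Comparison of the densities

For $\gamma\in\mathbb R^2$, write $\Gamma(\gamma):=\operatorname{diag}(\gamma_1I_n,\gamma_2I_m)$. Given unit vectors $\bar x$ and $\bar y$, put

$$K^\perp:=(I-\bar y\bar y^\top)K(I-\bar x\bar x^\top),\qquad K^\parallel:=K-K^\perp .$$

These matrices are independent, and $K^\parallel$ has rank at most two. Let $S^\perp$ and $S^\parallel$ be the corresponding skew operators.

We begin with the determinant inequality. The expansion in its proof is the one behind the Godsil–Gutman estimator for matchings [12].

**Lemma 3.1.** *Let $D$ satisfy $\langle Dw,w\rangle\ge\|Dw\|^2$ for all $w$, and put $\mathcal J(M):=\det(I-D+MD)$. For $0\le j\le\min(m,n)$, let $\gamma^j\in[0,\infty)^2$ satisfy $\gamma^j_1\gamma^j_2=j/d$. If $\|K^\parallel\|\le6$, then*

$$\mathbb E\big[\,|\mathcal J(S)|\ \big|\ K^\parallel\big]\le Cd^5\sum_j e^{-j}\,\mathcal J\big(\Gamma(\gamma^j)+I/d\big).$$

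*Moreover, $\mathcal J(\Gamma(\gamma))$ is nonnegative and nondecreasing on $[0,\infty)^2$.*

*Proof.* Replacing $D$ by $(1-\eta)D+\eta I$ and letting $\eta\downarrow0$, we may assume that $D$ is invertible. Then $M_0:=D^{-1}-I$ is monotone, $\det D>0$, and $\mathcal J(M)=\det(M_0+M)\det D$. The last assertion follows from (2.1).

Put $M_1:=M_0+I/d$. The inverse of $M_1+S^\perp$ has norm at most $d$, and $S^\parallel$ has rank at most four. Hence

$$0\le\det(M_0+S)\le\det(M_1+S)\le(1+6d)^4\det(M_1+S^\perp).$$

Choose orthonormal bases of the two blocks that start with $\bar x$ and $\bar y$. Expand the last determinant into products of minors of $S^\perp$ and complementary minors of $M_1$. The law of $S^\perp$ is invariant under conjugation by diagonal sign matrices, so its nonprincipal minors have mean zero.

A principal minor of $S^\perp$ vanishes unless its index set has the same number $j$ of indices in each block. In that case it is the square of a $j\times j$ minor of $K^\perp$, and its mean is $j!/d^j$ or zero. Let $b_j$ be the sum of $\det(M_1)_{I^c}$ over these index sets $I$. All these minors are nonnegative, so

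$$\mathbb E\det(M_1+S^\perp)\le\sum_j\frac{j!}{d^j}\,b_j .$$

By (2.1), $(j/d)^jb_j\le\det(M_1+\Gamma(\gamma^j))$, where $0^0=1$. Finally, $j!/j^j\le e\sqrt{j+1}\,e^{-j}$. □

The next lemma absorbs the factors $e^{-j}$ into a Gaussian density.

**Lemma 3.2.** *Let $\theta=(u,t)$ with $\|u\|\le R$, and let $\psi_u$ be the density of $\xi-Su$. For $\omega\in\mathbb R$, define*

$$\gamma_1:=\lambda_1+\omega\frac\beta\alpha,\qquad\gamma_2:=\lambda_2+\omega\frac\alpha\beta,\qquad z^\omega:=\Big(\frac{t_1+\gamma_1x}\beta,\ \frac{t_2+\gamma_2y}\alpha\Big). \tag{3.3}$$

*Then $\|z^\omega-z(\theta)\|\le2|\omega|$, and*

$$\psi_u(t)\,e^{-d\gamma_1\gamma_2}\le C\beta^{-n}\alpha^{-m}\varphi(z^\omega)\,e^{-cd\omega^2}.$$

*Proof.* The vector $\xi-Su$ is centered Gaussian with covariance $\Sigma_u/d$. We have

$$\det\Sigma_u=\beta^{2n-2}\alpha^{2m-2}\big(\alpha^2\beta^2-\|x\|^2\|y\|^2\big)\ge c\,\beta^{2n}\alpha^{2m}.$$

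By (3.1), $\langle t,\Sigma_u^{-1}t\rangle=\|z\|^2-2\lambda_1\lambda_2$, where $z=z(\theta)$. Thus

$$\psi_u(t)\le C\beta^{-n}\alpha^{-m}\varphi(z)\,e^{d\lambda_1\lambda_2}.$$

By (3.2), $z^\omega=z+\omega(x/\alpha,y/\beta)$, which gives the first claim. Expanding the square, the terms linear in $\omega$ cancel and we obtain

$$\tfrac12\|z^\omega\|^2-\gamma_1\gamma_2=\tfrac12\|z\|^2-\lambda_1\lambda_2-\frac{\omega^2\sigma^2}2\big(\alpha^{-2}+\beta^{-2}\big).$$

Substituting this identity proves the second claim. □

**Theorem 3.3.** *Suppose that Assumption 1 holds. For every Borel subset $B$ of the graph of $T$ on which $\|u\|\le R$, and every $r\in(0,1]$,*

$$\mathbb P\big(\text{(1.2) has a solution in }B\big)\le Cd^{10}\Big(\nu\big(Z_r(B)\big)+e^{-cdr^2}\Big).$$

*The constants depend only on $\sigma$ and $R$, and not on $T$.*

*Proof.* The claim is trivial for $r\le C/d$. By Lemma 2.3(iii), it suffices to work on the event $\|K\|\le3$, $\|\xi\|\le2$. There, a solution in $B$ has $\|t\|\le5R$.

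Write $(u,t)=(Jv,v-Jv)$, and let $V$ be the set of those $v$ for which $(u,t)\in B$ and $\|t\|\le5R$. On $V$, the quantities $\|z(\theta)\|$ and $|\lambda_i(\theta)|$ are at most $C$.

Problem (1.2) is the equation $v-Jv+SJv=\xi$. Its left side has Jacobian determinant $\mathcal J(S)$, with $D=J'(v)$. Let $\varphi_\sigma$ be the density of $\xi$. By Lemma 2.2 and Fubini's theorem, the probability in question is at most

$$\int_V\mathbb E\big[\mathbf 1_{\{\|K\|\le3\}}\,\varphi_\sigma(t+Su)\,|\mathcal J(S)|\big]\,dv. \tag{3.4}$$

Fix $v\in V$, and choose unit vectors $\bar x,\bar y$ of which $x,y$ are multiples. Then $Su=S^\parallel u$, and $\|K\|\le3$ implies $\|K^\parallel\|\le6$.

On the half-line of those $\omega$ for which both numbers $\gamma_1,\gamma_2$ in (3.3) are nonnegative, their product increases from $0$ to $\infty$. Let $\omega_j$ be the point where the product equals $j/d$, and let $\gamma^j$ be the corresponding pair. Then $|\omega_j|\le C$, $\|\gamma^j\|\le C$ and $\lambda_i\ge-C|\omega_j|$.

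We apply Lemma 3.1, then the identity $\mathbb E\varphi_\sigma(t+Su)=\psi_u(t)$, and then Lemma 3.2. The integrand in (3.4) is at most

$$Cd^5\sum_je^{-cd\omega_j^2}\,\varphi(z^{\omega_j})\,\beta^{-n}\alpha^{-m}\,\mathcal J\big(\Gamma(\gamma^j)+I/d\big). \tag{3.5}$$

Round $\gamma^j_1+1/d$, $\gamma^j_2+1/d$, $\alpha$ and $\beta$ up to multiples of $1/d$. The result $\pi=(\tilde\gamma_1,\tilde\gamma_2,\tilde\alpha,\tilde\beta)$ belongs to a fixed set of at most $Cd^4$ positive quadruples. For each quadruple in that set, define on $\mathbb R^d$ the map

$$G_\pi(v):=\Big(\frac{t_1+\tilde\gamma_1x}{\tilde\beta},\ \frac{t_2+\tilde\gamma_2y}{\tilde\alpha}\Big).$$

It is Lipschitz. It is injective because $T+\Gamma(\tilde\gamma)$ is strongly monotone. Its Jacobian determinant is $\tilde\beta^{-n}\tilde\alpha^{-m}\mathcal J(\Gamma(\tilde\gamma))$.

For the quadruple obtained by rounding, $\|G_\pi(v)-z^{\omega_j}\|\le C/d$. Hence the $j$-th term of the sum in (3.5) is at most

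$$Ce^{-cd\omega_j^2}\varphi(G_\pi(v))\det G_\pi'(v).$$

If $|\omega_j|\le c'r$, with $c'$ a small constant, then $\lambda_i\ge-r$ and $\|G_\pi(v)-z(\theta)\|\le r$, so $G_\pi(v)\in Z_r(B)$. Otherwise, $e^{-cd\omega_j^2}\le e^{-cc'^2dr^2}$. After renaming $c$, we conclude that (3.4) is at most

$$Cd^6\sum_\pi\int\Big(\mathbf 1_{Z_r(B)}(G_\pi(v))+e^{-cdr^2}\Big)\varphi(G_\pi(v))\det G_\pi'(v)\,dv .$$

By Lemma 2.2 and injectivity, each integral is at most $\nu(Z_r(B))+e^{-cdr^2}$. □

## 4. A Dimension-Free Error Bound

### 4.1. Regular solutions

Let $a_1,a_2\ge0$ be such that

$$\langle t-t',u-u'\rangle\ge a_1\|x-x'\|^2+a_2\|y-y'\|^2$$

on the graph of $T$. The choice $a_1=a_2=0$ is always allowed. Fix $\kappa\in(0,1]$.

**Definition 4.1.** A pair $\theta=(u,t)$ in the graph of $T$ is *regular* if $\|u\|\le R$ and $\lambda_i(\theta)+a_i\ge\kappa$ for $i=1,2$.

By (3.2), the two numbers $\lambda_i$ are found from a solution by solving the linear system

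$$\langle t_1,x\rangle=\beta^2\lambda_2-\|x\|^2\lambda_1,\qquad\langle t_2,y\rangle=\alpha^2\lambda_1-\|y\|^2\lambda_2 .$$

Some such condition is necessary. Let $T$ be the normal cone operator of $\mathcal C\times\{0\}$, where $\mathcal C$ is a segment of unit length. Then every point of $\mathcal C\times\{0\}$ has residual $O(\epsilon_d)$ with high probability, so no error bound holds. In this example $\lambda_1=0$.

The next lemma shows that the decoupled problem is stable around a regular pair.

**Lemma 4.2.** *Let $\theta=(u,t)$ be regular. Let $\theta'=(u',t')$ satisfy $\|u'\|\le3R$ and $\operatorname{dist}(t',T(u'))\le\eta$. If $\lambda_i(\theta)\ge-r$ and $\lambda_i(\theta')\ge-r$ for $i=1,2$, then*

$$\|u-u'\|\le C\big(\|z(\theta)-z(\theta')\|+r+\eta\big).$$

*Proof.* Write $z=z(\theta)$ and $z'=z(\theta')$. Let

$$\mathcal D_\alpha(x',x):=\alpha(x')-\alpha(x)-\langle\nabla\alpha(x),x'-x\rangle,$$

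and define $\mathcal D_\beta$ likewise. On the ball of radius $3R$, we have $c\|x-x'\|^2\le\mathcal D_\alpha(x',x)\le C\|x-x'\|^2$, and similarly for $\mathcal D_\beta$. Direct expansion gives

$$\begin{aligned}\langle\Phi_z(u)-\Phi_z(u'),u-u'\rangle={}&\langle z_2,y\rangle\mathcal D_\alpha(x',x)+\langle z_2,y'\rangle\mathcal D_\alpha(x,x')\\&+\langle z_1,x\rangle\mathcal D_\beta(y',y)+\langle z_1,x'\rangle\mathcal D_\beta(y,y').\end{aligned}$$

The first and third coefficients are $\alpha\lambda_1(\theta)$ and $\beta\lambda_2(\theta)$. The other two are at least $-C(r+\|z-z'\|)$. Also, $\|\Phi_z(u')-\Phi_{z'}(u')\|\le C\|z-z'\|$.

Take the inner product of $t-t'+\Phi_z(u)-\Phi_{z'}(u')=0$ with $u-u'$. Monotonicity and regularity give

$$c\|u-u'\|^2\le C(r+\|z-z'\|)\|u-u'\|^2+(C\|z-z'\|+\eta)\|u-u'\|.$$

Since $\|u-u'\|\le4R$, the lemma follows. □

### 4.2. Proof of the error bound

Fix a deterministic point $\bar u_0$ with $\|\bar u_0\|\le R$. Let $\mathcal E$ be the event that (1.2) has a regular solution $\hat u$. Our theorem allows an exceptional event of probability $C/d$. We may therefore assume throughout this subsection that $\mathbb P(\mathcal E)\ge1/d$ and that $d$ exceeds a large constant.

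Let $\widetilde T$ be the sum of $T$ and the normal cone operator of the ball $\{\|u\|\le3R\}$. It has the same regular pairs as $T$, and Lemma 4.2 applies to it. For $\mu\ge0$ and $p\in\mathbb R^d$, let $u(\mu,p)$ be the solution of

$$\xi+p\in\widetilde T(u)+Su+\mu(u-\bar u_0). \tag{4.1}$$

By Lemma 2.1, it exists and is almost surely unique. On $\mathcal E$, we have $u(0,0)=\hat u$ almost surely.

**Proposition 4.3.** *For every 1-Lipschitz function $\phi:\mathbb R^d\to\mathbb R$, there is a number $q$ such that*

$$\mathbb P\big(|\phi(u(\mu,p))-q|>\Delta\big)\le e^{-cd\Delta^2}$$

*for all deterministic $\mu\ge0$, $p\in\mathbb R^d$ and $\Delta\ge C(\mu+\|p\|+\epsilon_d)$.*

*Proof.* Let $q$ be a median of $\phi(\hat u)$ conditionally on $\mathcal E$. We may assume that $\Delta\le6R$, since the event is otherwise empty.

Let $B$ be the set of regular pairs with $\phi(u)\le q$. It contains a solution with probability at least $1/(2d)$. Theorem 3.3, with $r_0:=C_1\epsilon_d$ and $C_1$ large, gives $\nu(Z_{r_0}(B))\ge cd^{-11}$.

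Problem (4.1) is (1.2) for the operator $\widetilde T+\mu(\cdot-\bar u_0)-p$. Let $B'$ be the part of its graph on which $\phi(u)>q+\Delta$. Points $u$ and $u'$ coming from $B$ and $B'$ are at distance at least $\Delta$.

Take $r:=c'\Delta$ with $c'$ small, and apply Lemma 4.2 with $\eta=4R\mu+\|p\|$. If the constant in the lower bound on $\Delta$ is large enough, we obtain

$$\operatorname{dist}\big(Z_{r_0}(B),Z_r(B')\big)\ge c\Delta.$$

Lemma 2.3(i) yields $\nu(Z_r(B'))\le Cd^{11}e^{-cd\Delta^2}$. By Theorem 3.3 with radius $3R$,

$$\mathbb P\big(\phi(u(\mu,p))>q+\Delta\big)\le Cd^{21}e^{-cd\Delta^2}.$$

The same argument applies to $-\phi$. Since $\Delta\ge C\epsilon_d$, the polynomial factor is absorbed by decreasing $c$. □

The estimate holds uniformly down to $\mu=0$, which is essential below.

For $\mu>0$, let $u(\mu)$ be the Tikhonov point, that is, the solution of $\xi\in T(u)+Su+\mu(u-\bar u_0)$. On $\mathcal E$, monotonicity places it in the ball with diameter $[\bar u_0,\hat u]$. Hence $\|u(\mu)\|\le2R$ and $u(\mu)=u(\mu,0)$.

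**Theorem 4.4.** *Suppose that Assumption 1 holds. Outside an event of probability at most $C/d$, if (1.2) has a regular solution $\hat u$, then:*

(i) *$\|u(\mu)-\hat u\|\le C(\mu+\epsilon_d)^{1/2}$ for all $\mu\in(0,1]$;*

(ii) *every $u\in\mathbb R^d$ with $\operatorname{res}(u)\le c$ satisfies*

$$\|u-\hat u\|\le C\big(\operatorname{res}(u)^{1/5}+\epsilon_d^{1/3}\big).$$

*The constants depend only on $\sigma$, $R$ and $\kappa$.*

*Proof.* (i) Let $\phi(u):=\|u-\bar u_0\|$, and let $q$ be given by Proposition 4.3. Apply that proposition with $p=0$, for $\mu=0$ and for each dyadic $\mu\in[\epsilon_d,1]$. It is standard that $\phi(u(\mu,0))$ is nonincreasing in $\mu$. So, outside an event of probability $d^{-2}$, we have on $\mathcal E$

$$\phi(\hat u)\le q+C\epsilon_d,\qquad\phi(u(\mu))\ge q-C(\mu+\epsilon_d)\quad\text{for all }\mu\in(0,1]. \tag{4.2}$$

Let $\mathcal S(p)$ denote the solution set of (4.1) with $\mu=0$. For $v\in\mathcal S(p)$, monotonicity gives $\langle\mu(\bar u_0-u(\mu))-p,\ u(\mu)-v\rangle\ge0$. Therefore

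$$\|v-u(\mu)\|^2\le\phi(v)^2-\phi(u(\mu))^2+\frac{2\|p\|}\mu\|v-u(\mu)\|. \tag{4.3}$$

Taking $v=\hat u$ and $p=0$, and using (4.2), proves (i).

(ii) Here the perturbation may depend on the data, so Proposition 4.3 does not apply to it directly. We hide it inside an independent Gaussian perturbation.

Fix a dyadic $\rho\in[C_*\epsilon_d^{1/3},1]$, and put

$$\varsigma:=c_1\rho^2,\qquad\tau:=c_2\varsigma\rho .$$

The small constants $c_1,c_2$, and then the large constant $C_*$, will be chosen below. In particular, $\max(\epsilon_d,\tau)\le\varsigma\le1/2$. Given $(K,\xi)$, define two subsets of the ball $\{\|\zeta\|\le3\}$:

- $Z_1$ consists of those $\zeta$ for which every $v\in\mathcal S(\tau\zeta)$ satisfies $\phi(v)\le q+C_2\varsigma$.
- $Z_2$ consists of those $\zeta$ for which every $v\in\mathcal S(2\tau\zeta)$ satisfies $\phi(v)\le q+C_2\varsigma$ and $\langle\zeta,v-u(0,0)\rangle\le C_2(\tau+\epsilon_d)$.

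For each fixed $\zeta$ in this ball, apply Proposition 4.3 to $\phi$. Apply it also to $\langle\zeta,\cdot\rangle/3$, once with $p=0$ and once with $p=2\tau\zeta$. Then integrate over $\zeta$, using $\nu(\|\zeta\|>3)\le e^{-2d}$. For a large constant $C_2$, independent of $c_1$ and $c_2$, we obtain

$$\mathbb E\,\nu(Z_1^c)\le e^{-4d\varsigma^2},\qquad\mathbb E\,\nu(Z_2^c)\le d^{-2}.$$

By Markov's inequality, outside an event of probability $Cd^{-2}$,

$$\nu(Z_1^c)\le e^{-2d\varsigma^2},\qquad\nu(Z_2^c)\le1/2. \tag{4.4}$$

Fix data in $\mathcal E$ for which (4.2) and (4.4) hold. We claim that

$$\operatorname{res}(u)\le\varsigma\tau/8\quad\Longrightarrow\quad\|u-\hat u\|<\rho. \tag{4.5}$$

Suppose instead that $\xi+p\in T(u)+Su$, with $\|p\|\le\varsigma\tau/8$ and $\ell:=\|u-\hat u\|\ge\rho$. Put $w:=(u-\hat u)/\ell$. By Lemma 2.3(ii) and (4.4),

$$\nu\{\zeta:\zeta+\varsigma w\notin Z_1\}\le e^{-d\varsigma^2/2}\le d^{-1/2}.$$

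Also, $\nu\{|\langle\zeta,w\rangle|>\epsilon_d\}\le2d^{-1/2}$. Hence there is a $\zeta\in Z_2$ with $\zeta+\varsigma w\in Z_1$ and $|\langle\zeta,w\rangle|\le\epsilon_d$. Choose

$$v\in\mathcal S\big(\tau(\zeta+\varsigma w)\big),\qquad v'\in\mathcal S(2\tau\zeta).$$

Use (4.2), part (i), and (4.3) with $\mu=\varsigma$. They show that both points lie within distance

$$C\sqrt\varsigma+12\tau/\varsigma=(C\sqrt{c_1}+12c_2)\rho\le\rho/8$$

of $\hat u$, for small $c_1$ and $c_2$. In particular, both lie in the open ball of radius $3R$, where $\widetilde T=T$.

Monotonicity for the pairs $(v,u)$ and $(v',v)$ now gives

$$\langle\zeta+\varsigma w,v-u\rangle\ge-\frac\varsigma8\cdot\frac{9\ell}8,\qquad\langle\zeta-\varsigma w,v'-v\rangle\ge0 .$$

Add these inequalities and use $\langle w,2v-v'-u\rangle\le3\rho/8-\ell\le-5\ell/8$. The result is

$$\langle\zeta,v'-u\rangle\ge\tfrac{31}{64}\varsigma\ell .$$

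On the other hand, the choice of $\zeta$ gives

$$\langle\zeta,v'-u\rangle\le C_2(\tau+\epsilon_d)+\epsilon_d\ell\le\tfrac38\varsigma\ell,$$

provided that $C_2c_2\le1/8$ and $(C_2+1)\epsilon_d\le\varsigma\rho/4$. The latter holds when $C_*$ is large. This contradiction proves (4.5).

Finally, $\varsigma\tau/8=c_1^2c_2\rho^5/8$. Take a union bound over the at most $C\log d$ dyadic values of $\rho$. For each $u$, apply (4.5) with the smallest $\rho$ for which its hypothesis holds. □

## 5. A Restarted Inertial Proximal Extragradient Algorithm

### 5.1. Algorithmic framework

Part (i) of Theorem 4.4 suggests following the Tikhonov path first, and then restarting on the original problem.

**Assumption 2.** *We have $T=A+F_0$, where $A$ is maximal monotone and its resolvent is available, and $F_0$ is monotone and $L_0$-Lipschitz on $\mathbb R^d$.*

Put $L:=L_0+3$, $s:=1/(4L)$ and

$$F_\mu(u):=F_0(u)+Su-\xi+\mu(u-\bar u_0)\quad(\mu>0),\qquad F(u):=F_0(u)+Su-\xi .$$

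---

**Algorithm 1** Restarted inertial proximal extragradient algorithm.

1. Choose a number of stages $l\ge1$. Set $\mu_j=2^{-j}$ and $N_j=\lceil8/(s\mu_j)\rceil$.
2. For $j=1,\dots,l$, compute $\bar u_j=\mathrm{IEG}(F_{\mu_j},\bar u_{j-1},N_j)$.
3. Return $\mathrm{IEG}(F,\bar u_l,N_l)$.

The subroutine $\mathrm{IEG}(G,u_0,N)$ sets $u_{-1}=w_{-1}=u_0$ and $p_0=0$. It performs the following steps for $k=0,\dots,N-1$, and returns $u_N$:

$$\begin{aligned}
w_k&=u_k+\tfrac{k-1}{k+1}(u_k-u_{k-1})+\tfrac k{k+1}(w_{k-1}-u_k),\\
v_k&=w_k-\tfrac k{k+1}\,s\,p_k,\\
u_{k+1}&=(I+sA)^{-1}\big(w_k-sG(v_k)\big),\\
p_{k+1}&=(w_k-u_{k+1})/s-G(v_k)+G(u_{k+1}).
\end{aligned}$$

---

**Remark 5.1.** The subroutine is not new. Induction gives $w_k=(u_0+ku_k)/(k+1)$, so it is the fast extragradient method of [17] in the composite form of [8]. The passage from anchoring to inertia is studied in [26]. As in OEGA [29], the inertial step reuses the previous extrapolated point. Each iteration costs one resolvent and two evaluations of $G$.

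### 5.2. Convergence analysis

For completeness, we prove the known estimate for the subroutine in the form that we need.

**Lemma 5.2.** *Let $G$ be monotone and $\frac1{2s}$-Lipschitz. Let $u^*$ be a zero of $A+G$, and put $\ell:=\|u_0-u^*\|$. For $k\ge1$,*

$$p_k\in(A+G)(u_k),\qquad\|p_k\|\le\frac{2\ell}{sk},\qquad\|u_k-u^*\|\le7\ell .$$

*Proof.* The inclusion follows from the definition of the resolvent. Put $\bar p_k:=(w_k-u_{k+1})/s$ and $U_k:=u_k-u_0$. Then

$$(k+1)U_{k+1}=kU_k-(k+1)s\bar p_k. \tag{5.1}$$

Monotonicity gives $k(k+1)\langle p_{k+1}-p_k,u_{k+1}-u_k\rangle\ge0$. By (5.1), this inequality reads

$$(k+1)\langle p_{k+1},U_{k+1}\rangle-k\langle p_k,U_k\rangle\le-(k+1)s\,\langle(k+1)p_{k+1}-kp_k,\bar p_k\rangle .$$

The Lipschitz condition gives

$$\|p_{k+1}-\bar p_k\|\le\tfrac12\big\|\tfrac k{k+1}p_k-\bar p_k\big\|. \tag{5.2}$$

Dropping the factor $\frac12$ and squaring, we get

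$$(k+1)^2\|p_{k+1}\|^2-k^2\|p_k\|^2\le2(k+1)\langle(k+1)p_{k+1}-kp_k,\bar p_k\rangle .$$

Thus $\frac s2k^2\|p_k\|^2+k\langle p_k,U_k\rangle$ is nonincreasing, and it vanishes at $k=0$. By monotonicity,

$$\tfrac{sk}2\|p_k\|^2\le\langle p_k,u_0-u_k\rangle\le\langle p_k,u_0-u^*\rangle,$$

which bounds $\|p_k\|$. Next, (5.2) gives

$$(k+1)\|\bar p_k\|\le2(k+1)\|p_{k+1}\|+k\|p_k\|\le6\ell/s .$$

Summing (5.1) yields $\|U_k\|\le6\ell$. □

**Theorem 5.3.** *Suppose that Assumptions 1 and 2 hold, and that $\bar u_0$ is deterministic with $\|\bar u_0\|\le R$. Outside an event of probability at most $C/d$, if (1.2) has a regular solution $\hat u$, then for every $l$ the output $u$ of Algorithm 1 satisfies*

$$\|u-\hat u\|\le C\Big(\frac Lk+\epsilon_d\Big)^{1/2},\qquad\operatorname{res}(u)\le C\,\frac Lk\Big(\frac Lk+\epsilon_d\Big)^{1/2}.$$

*Here $k$ is the total number of inner iterations, and $C$ depends only on $\sigma$, $R$ and $\kappa$.*

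*Proof.* We work on the event where $\|K\|\le3$ and Theorem 4.4(i) holds. There, $F$ and all the $F_{\mu_j}$ are $2L$-Lipschitz, so Lemma 5.2 applies.

The operator $A+F_{\mu_j}$ is $\mu_j$-strongly monotone, and its zero is $u(\mu_j)$. Hence

$$\|\bar u_j-u(\mu_j)\|\le\frac2{sN_j\mu_j}\|\bar u_{j-1}-u(\mu_j)\|\le\frac14\|\bar u_{j-1}-u(\mu_j)\| .$$

With $\ell_j:=\|\bar u_j-\hat u\|$, this gives

$$\ell_j\le\tfrac14\ell_{j-1}+C(2^{-j}+\epsilon_d)^{1/2}.$$

Since $\ell_0\le2R$, induction yields $\ell_l\le C(2^{-l}+\epsilon_d)^{1/2}$. Lemma 5.2, applied to the final call, gives $\|u-\hat u\|\le7\ell_l$ and $\operatorname{res}(u)\le2^{-l}\ell_l/4$. Finally, $k\le100L\,2^l$. □

### 5.3. Conic constraints and their penalties

Let $\mathcal C\subset\mathbb R^m$ be a closed convex cone with polar $\mathcal C^\circ$, and let $a\in[0,1]$. Consider

$$\min_x\Big\{g(x)-\langle\xi_1,x\rangle+\frac1{2a}\operatorname{dist}^2(Kx-b,\mathcal C^\circ)\Big\},\qquad b=Kx^\star-\xi_2. \tag{5.3}$$

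For $a=0$, the last term stands for the constraint $Kx-b\in\mathcal C^\circ$. This is (1.1) with $\partial h^*=N_{\mathcal C}+aI$.

We assume that, for some $\delta\in(0,1]$,

$$\mathbb E_{z\sim\nu}\|\mathbf{proj}_{\mathcal C}(z_2)\|^2\ge\delta. \tag{5.4}$$

Equivalently, the statistical dimension of $\mathcal C$ [3] is at least $\delta d$. The left side of (5.4) equals $m/d$ for equality constraints. It equals $m/(2d)$ for inequality, second-order cone and semidefinite constraints. In this subsection, constants may also depend on $\delta$.

**Lemma 5.4.** *Let $T=(T_1,N_{\mathcal C}+aI)$, where $T_1$ is any maximal monotone operator on $\mathbb R^n$. Suppose that Assumption 1 and (5.4) hold. Take $(a_1,a_2)=(0,a)$ and $\kappa=\sigma\delta/(16R)$. The probability that (1.2) has a solution of norm at most $R$ that is not regular is at most $Ce^{-cd}$.*

*Proof.* Put $r:=\sigma\sqrt\delta/(8R)$ and

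$$Z:=\{z:\ \|z\|\le3,\ \|\mathbf{proj}_{\mathcal C}(z_2)\|\ge\sqrt\delta/2\}.$$

Consider a pair $\theta$ in the graph of $T$ with $\|u\|\le R$, $\lambda_2\ge-r$ and $z(\theta)\in Z$. By (3.2),

$$(\lambda_2+a)y+w=\alpha z_2,\qquad y\in\mathcal C,\quad w\in\mathcal C^\circ,\quad\langle w,y\rangle=0 .$$

If $\lambda_2+a<0$, then $\alpha\|\mathbf{proj}_{\mathcal C}(z_2)\|=\operatorname{dist}(\alpha z_2,\mathcal C^\circ)\le rR$, contrary to $z\in Z$. Hence Moreau's decomposition gives $(\lambda_2+a)y=\alpha\,\mathbf{proj}_{\mathcal C}(z_2)$. Taking the inner product with $z_2/\alpha$, we find

$$\lambda_1(\lambda_2+a)=\|\mathbf{proj}_{\mathcal C}(z_2)\|^2\ge\delta/4 .$$

Both factors are positive and at most $4R/\sigma$. Each is therefore at least $\kappa$, so $\theta$ is regular.

Let $B$ be the set of nonregular pairs in the graph with $\|u\|\le R$. We have shown that $Z_r(B)$ lies in the closed $r$-neighborhood of the complement of $Z$. By (5.4) and Lemma 2.3(i), this neighborhood has $\nu$-measure at most $Ce^{-cd}$. Theorem 3.3 completes the proof. □

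**Corollary 5.5.** *Let $g$ be any proper closed convex function, let $(K,\xi)$ be as in Assumption 1, and suppose that (5.4) holds. Run Algorithm 1 with $A=T$, from a deterministic point within distance $R$ of $(x^\star,0)$. Outside an event of probability $C/d$, the following holds whenever (5.3) has a primal–dual solution $(\hat x,\hat y)$ within distance $R$ of $(x^\star,0)$.*

*The error bound of Theorem 4.4(ii) is valid, and the output $(x,y)$ after $k\le1/\epsilon_d$ iterations satisfies*

$$\|(x,y)-(\hat x,\hat y)\|\le Ck^{-1/2},\qquad\operatorname{res}(x-x^\star,y)\le Ck^{-3/2}.$$

*If $a=0$, then with $g_\xi:=g-\langle\xi_1,\cdot\rangle$,*

$$|g_\xi(x)-g_\xi(\hat x)|+\operatorname{dist}(Kx-b,\mathcal C^\circ)\le Ck^{-3/2}.$$

*The constants depend only on $\sigma$, $R$ and $\delta$.*

*Proof.* The algorithm commutes with translations, so it can be run without knowing $x^\star$. The first assertions follow from Lemma 5.4 and Theorems 4.4 and 5.3.

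Let $a=0$, and let $(p_1,p_2)$ now denote the two blocks of the final residual vector. Then

$$p_1-K^\top y\in\partial g_\xi(x),\qquad Kx-b+p_2\in N_{\mathcal C}(y)\subset\mathcal C^\circ .$$

The second inclusion bounds the infeasibility by $\|p_2\|$. The subgradient inequalities at $x$ and $\hat x$, together with complementarity, give

$$\langle\hat y,p_2\rangle\le g_\xi(x)-g_\xi(\hat x)\le\langle p_1,x-\hat x\rangle+\langle y,p_2\rangle .$$

Both outer terms are $O(k^{-3/2})$. □

**Remark 5.6.** For $a>0$, problem (5.3) has the smooth-plus-nonsmooth form studied in [29]. Suppose that its objective has a subgradient of norm $\varepsilon\le c$ at $x$. With $y=\mathbf{proj}_{\mathcal C}(Kx-b)/a$, we have $\operatorname{res}(x-x^\star,y)\le\varepsilon$. Under the hypotheses of Corollary 5.5, it follows that $\|x-\hat x\|\le C(\varepsilon^{1/5}+\epsilon_d^{1/3})$, uniformly in the penalty parameter. This applies to the iterates of any method, including DEGA and OEGA.

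## 6. Conclusions

We proved a Gaussian comparison theorem for arbitrary maximal monotone inclusions with bilinear Gaussian coupling. For bounded regular solutions, it yields a dimension-free error bound, a dimension-free rate for the iterates, and a residual rate of order $k^{-3/2}$ in place of the worst-case order $1/k$.

The results have four limitations.

- The proofs use Gaussian noise in both blocks. The Lasso is therefore covered only with a Gaussian linear term added.
- The Dantzig selector, whose coupling matrix is $K^\top K$, is not covered.
- The pure rates $k^{-1/2}$ and $k^{-3/2}$ are established only for $k$ up to order $\sqrt{d/\log d}$.
- We do not claim that the exponents $1/5$, $1/2$ and $3/2$ are optimal.

Finding the best exponents, and extending the comparison theorem to non-Gaussian matrices, are natural next questions.

## References

[1] A. Agarwal, S. Negahban, and M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Annals of Statistics*, 40:2452–2482, 2012.

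[2] G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Mathematische Zeitschrift*, 230:259–316, 1999.

[3] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3:224–294, 2014.

[4] I. Anagnostides and T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. In *NeurIPS*, 2024.

[5] K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

[6] H. Bauschke and P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

[7] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 57:764–785, 2011.

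[8] Y. Cai, A. Oikonomou, and W. Zheng. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. In *ICML*, 2024.

[9] M. Celentano, C. Cheng, and A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.

[10] C. Domingo-Enrich, F. Pedregosa, and D. Scieur. Average-case acceleration for bilinear games and normal matrices. In *ICLR*, 2021.

[11] L. Evans and R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[12] C. Godsil and I. Gutman. On the matching polynomial of a graph. In *Algebraic Methods in Graph Theory*, pages 241–249. North-Holland, 1981.

[13] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50:265–289, 1985.

[14] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73:957–961, 1967.

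[15] M. Kac. On the average number of real roots of a random algebraic equation. *Bulletin of the American Mathematical Society*, 49:314–320, 1943.

[16] G. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 12:747–756, 1976.

[17] S. Lee and D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In *NeurIPS*, 2021.

[18] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[19] A. Maillard, G. Ben Arous, and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. In *Mathematical and Scientific Machine Learning*, 2020.

[20] L. Miolane and A. Montanari. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics*, 49:2313–2335, 2021.

[21] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

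[22] T. Nguyen, E. Pauwels, E. Richard, and B. Suter. Extragradient method in optimization: Convergence and complexity. *Journal of Optimization Theory and Applications*, 176:137–162, 2018.

[23] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185:1–35, 2021.

[24] F. Pedregosa and D. Scieur. Acceleration through spectral density estimation. In *ICML*, 2020.

[25] C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. In *COLT*, 2015.

[26] Q. Tran-Dinh. From Halpern's fixed-point iterations to Nesterov's accelerated interpretations for root-finding problems. *Computational Optimization and Applications*, 87:181–218, 2024.

[27] Z. Xiong. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv preprint, 2025.

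[28] T. Yoon and E. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In *ICML*, 2021.

[29] J. Yu, Z. Wang, Q. Wang, and H. He. Inertial proximal extragradient algorithms for nonsmooth composite optimization. *Optimization Eruditorum*, 2(2):97–115, 2025.
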